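\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Game of arrivals at tree networks of stochastic queues:\\
a time-varying Burke theorem and a convex program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game in which users choose when to arrive at a network of
first-come-first-served exponential queues that opens at time zero. Each class
has a fixed route and a cost linear in waiting and departure time. There may be
any number of queues and classes, provided that the routes form a forest when
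directions are ignored. Let the population be Poisson with mean of order $N$,
and let the relative cost of lateness be of order $\theta_N/N\to0$, where
$\theta_N\to\theta\in(0,\infty]$. We show that a single convex program then
governs all equilibria. For finite $\theta$, queue loads and costs converge,
along every sequence of equilibria, to unique limits given by a scheduling
linear program with a logarithmic barrier. For generic preferences the arrival
rates of the classes converge as well. For $\theta=\infty$, every limit profile
solves the linear program itself. The main tool is an exact extension of Burke's
theorem to time-varying Poisson inputs on such networks. It rules out equilibria
that oscillate rapidly. Finally, for fixed preferences, we show that every limit
of mixed Nash equilibria is a fluid equilibrium. This proves the convergence
conjectured by Bandyopadhyay and Juneja whenever the fluid equilibrium is
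unique, in particular for their two networks with unequal preferences.
\end{abstract}

\section{Introduction}

\noindent\textbf{Motivation:} Visitors to a clinic, a bank or a cafeteria decide
when to come, and many of them must pass several counters. For one stochastic
queue this game is well understood \cite{GH,Haviv,JS}. For networks, the
analyses known to us replace the random queues by a deterministic fluid.
Bandyopadhyay and Juneja \cite{BJ} solved the fluid game for two queues and two
classes with different routes, and already found eight solution structures for
one pair of routes. Their paper leaves three questions. Is the equilibrium of a
larger network unique for most parameters? Does the growth in the number of
structures put such networks out of reach? Is the fluid equilibrium, as they
conjecture, the limit of equilibria of stochastic games?

We take up these questions in the stochastic game itself. Under fluid scaling a
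user spends a fixed fraction of the whole day in queues, whereas in many
facilities waits last minutes and the day lasts hours. We show that in this
second situation the game has one and the same structure on every tree network.

\medskip\noindent\textbf{Problem description:} Queue $j$ is a
first-come-first-served exponential server of rate $\mu_j$. Class $i$ has a
Poisson number of users with mean $N\Lambda^{(i)}$ and follows a fixed route. A
user of this class pays $\gamma^{(i)}$ per unit of time spent in the network and
$1-\gamma^{(i)}$ per unit of departure time. We assume throughout that the
network is a \emph{tree network}, meaning that its routing graph has no
undirected cycle. Routes may merge, split, start and end anywhere. This covers
both heterogeneous systems of \cite{BJ}, all in-trees and out-trees, and lines of any length
with arbitrary entry and exit points.

\medskip\noindent\textbf{Brief overview of results:} Write
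$1-\gamma^{(i)}=\theta_Nb^{(i)}/N$ with $b^{(i)}>0$ fixed. The day then has length
of order $N$, and mean waits are at most of order $\theta_N$. Let
$\varphi^{(i)}(x)$ stand for the arrival rate of class $i$ at time $Nx$, and
$\lambda_j(\varphi(x))$ for the total rate of the classes that use queue $j$.
Consider the convex program
\begin{equation}\tag{$P_\theta$}\label{P}
\begin{aligned}
&\text{minimize}&&\int_0^\infty\Big[\sum_ib^{(i)}x\,\varphi^{(i)}(x)
-\frac1\theta\sum_j\log\Big(1-\frac{\lambda_j(\varphi(x))}{\mu_j}\Big)\Big]dx\\
&\text{subject to}&&\varphi^{(i)}\ge0,\qquad
\int_0^\infty\varphi^{(i)}(x)\,dx=\Lambda^{(i)},\qquad
\lambda_j(\varphi(x))\le\mu_j .
\end{aligned}
\end{equation}
The linear program $(P_\infty)$ is obtained by deleting the logarithms.

\begin{enumerate}
\item[\textbf{1)}] If $\theta_N\to\theta\in(0,\infty)$, then along every sequence
of equilibria the loads and the costs converge to unique limits determined by
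\eqref{P}. Unless $b$ lies in one of finitely many hyperplanes, the arrival
rates converge to the unique minimizer (Theorem \ref{thm:main}). No enumeration
of regimes is needed, since the limiting costs maximize a concave function with
one variable per class.
\item[\textbf{2)}] If $\theta_N\to\infty$ and $\theta_N/N\to0$, every limit profile
solves $(P_\infty)$ (Theorem \ref{thm:lp}).
\item[\textbf{3)}] If the $\gamma^{(i)}$ are fixed, every limit profile is a fluid
equilibrium. This also holds for populations of fixed size and asymmetric mixed
equilibria, which is the setting of the conjecture in \cite{BJ}. The whole
sequence converges whenever the fluid equilibrium is unique
(Theorem \ref{thm:fluid}).
\end{enumerate}

If arrival rates were known to vary slowly, steady-state formulas would lead to
the first result. But the rates are chosen by the users. Nothing obvious prevents
waves on the time scale of one service, with each class filling the gaps left by
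the others, and steady-state formulas would then be wrong. We exclude this by an
exact identity (Theorem \ref{thm:burke}). Feed an always open tree network with
Poisson streams of bounded, compactly supported rates $f^{(i)}(t)$. Let
$W^{(i)}(t)$ be the random time that an extra class $i$ user arriving at $t$
would spend in it, as constructed in Section \ref{sec:times}. Then
\[
\E\exp\Big(-\sum_i\int f^{(i)}(t)\,dW^{(i)}(t)\Big)=1 .
\]
By Jensen's inequality the sum of the integrals has non-negative mean, and we
show that oscillation of the rates makes this mean large. In equilibrium, on the
other hand, $\E W^{(i)}$ is decreasing whenever class $i$ arrives.

We do not claim that the equilibrium is unique for finite $N$, or that the fluid
game with fixed preferences has a unique equilibrium on every tree.

\medskip\noindent\textbf{Related literature:} Glazer and Hassin \cite{GH}
introduced the arrival game at one exponential queue with a Poisson population.
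Lateness costs were added in \cite{Haviv,JS}, and Juneja and Shimkin \cite{JS}
proved convergence to the single queue fluid game of \cite{JJS}. Fluid networks
are treated in \cite{HJ,BJ}, and \cite{HR} is a survey. Lariviere and Van
Mieghem \cite{LV} obtain Poisson arrivals in the limit of a discrete-time timing
game. Linear programs such as $(P_\infty)$ are known in deterministic traffic
models, where their dual variables give tolls \cite{FO} and, on corridors under
extra conditions, queueing delays \cite{Fu}. The logarithm in \eqref{P} is the
Beckmann potential \cite{BMW} of the delay $1/(\mu-\lambda)$. Using that delay at
each instant is the pointwise stationary approximation \cite{GK,Whitt}, whose
usual justification takes slow variation of the rates as given.

The closest predecessor of our identity is the extension of Burke's theorem
\cite{Burke} by O'Connell and Yor \cite{OY}. They show that, in a stationary
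tandem line, the processes that we call dual clocks are independent and Poisson.
Time reversal of multiclass networks is classical \cite{Kelly}. The form of the
identity was suggested by that of Hatano and Sasa \cite{HS} for driven Markov
processes, and by Bramson's entropy for first-come-first-served fluid networks
\cite{Bramson}. The idea of deriving local equilibrium from an entropy bound goes
back to \cite{GPV}.

\medskip\noindent\textbf{Outline of the paper:} Section \ref{sec:prelim} sets up
the game and Section \ref{sec:burke} proves the identity. Section \ref{sec:short}
treats short waits, and Section \ref{sec:fluid} treats fixed preferences.
Section \ref{sec:concl} concludes. The main arguments are in the body, and the
supporting estimates are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stochastic Model}

There are $m$ queues and $K$ classes. As in \cite{BJ}, subscripts refer to queues
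and superscripts to classes. The route $r^{(i)}$ of class $i$ is a sequence of
distinct queues, and every queue lies on some route. The \emph{routing graph} has
an arc $j\to k$ if $k$ immediately follows $j$ on some route.

\begin{definition}
The network is a \emph{tree network} if its routing graph has no cycle when
directions are ignored. Two opposite arcs count as a cycle.
\end{definition}

All networks below are tree networks. Thus a route is determined by its first and
last queue, and we may number the queues so that every arc increases the index.

Queue $j$ has a \emph{clock} $\Pi_j$, a Poisson process of rate $\mu_j>0$ on
$(0,\infty)$ whose points are called \emph{rings}. At each ring the user at the
head of the queue, if there is one, moves at once to the next queue on her route
or departs. This is equivalent to having independent exponential service times.

The number of class $i$ users is Poisson with mean $N\Lambda^{(i)}>0$. They draw
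their arrival times independently from a common distribution on $\R$. Their
arrivals therefore form a Poisson process, whose mean measure $F^{(i)}$ is the
\emph{arrival profile}. We write $F^{(i)}(t)=F^{(i)}(-\infty,t]$, and $f^{(i)}$ for
the density if there is one. Classes and clocks are independent, and simultaneous
arrivals are ordered uniformly at random.

Let $Q_j(t)$ be the number of users at queue $j$, let $|Q|=\sum_jQ_j$, and let
$\bar\mu=\max_j\mu_j$. For $z\in\R^K$ put
$\lambda_j(z)=\sum_{i:\,j\in r^{(i)}}z^{(i)}$. Finally, $A_j(s,t]$ counts the users
who enter the \emph{network} during $(s,t]$ and whose route contains $j$.

\subsection{Waiting and Departure Times}\label{sec:times}

Suppose that all arrival times and rings are distinct. For a ring $p$ of queue
$j$, let $p^*$ be the time at which the user served at $p$ joined queue $j$. Put
$p^*=p$ if the ring is unused. We call $\Pi_j^*=\{p^*:p\in\Pi_j\}$ the \emph{dual
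clock} and its points \emph{dual rings}. It consists of the arrivals to queue $j$
and its unused rings, so
\begin{equation}\label{eq:Qdual}
Q_j(s)-Q_j(t)=\Pi_j^*(t,s]-\Pi_j(t,s],\qquad t\le s .
\end{equation}
Comparing two used rings, and then a used ring with an unused one, gives
\begin{equation}\label{eq:incr}
\text{service is in order of arrival and no ring is unused while a user is present}
\iff p\mapsto p^*\text{ is increasing.}
\end{equation}
Define $\tau_j(t)=\min\{p\in\Pi_j:p^*\ge t\}$. A user who joins queue $j$ at $t$
leaves it at $\tau_j(t)$. If $t\notin\Pi_j$, then $\tau_j(t)$ is the first ring
after $t$ that is not used by anyone who joined before $t$. In particular it
depends only on the clock and on the earlier arrivals.

\begin{lemma}\label{lem:comp}
Let $r^{(i)}=(j_1,\dots,j_k)$. Add an extra class $i$ user at a time $t$ that is
neither a ring nor an arrival time. She departs at
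\begin{equation}\label{eq:comp}
\tau^{(i)}(t)=\tau_{j_k}\circ\dots\circ\tau_{j_1}(t),
\end{equation}
where the maps $\tau_j$ are computed without her. At each queue of her route, the
arrivals and departures that precede hers are unchanged.
\end{lemma}

\begin{proof}
She can affect only the queues reachable from $j_1$ by a directed path. In a tree
network none of these feeds $j_1$, and for $h\ge2$ the only one that feeds $j_h$
is $j_{h-1}$. By induction on $h$, the arrivals to $j_h$ that precede hers are
unchanged. So are the departures of these users, and she takes the first ring
after her arrival that none of them uses.
\end{proof}

We use \eqref{eq:comp} for all $t$ and put $W^{(i)}(t)=\tau^{(i)}(t)-t$. The map
$\tau^{(i)}$ is a non-decreasing left-continuous step function. It jumps only at
dual rings of $j_1$, and its values are rings of $j_k$. Ties are handled by
separating the tied arrivals slightly, in their random order.

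If there are $n$ other users, the extra user has left once queues $1,\dots,m$
have in turn rung $n+1$ times each after $t^+=\max\{t,0\}$. Hence, for $N\ge1$,
\begin{equation}\label{eq:crude}
\|\tau^{(i)}(t)-t^+\|_{L^2}\le CN .
\end{equation}
Here and below, $C$ denotes a constant that does not depend on $N$, on time or on
the equilibrium. Its value may change from line to line.

\begin{lemma}\label{lem:count}
For $s<t$, the mean number of class $i$ users who arrive in $(s,t)$, plus half the
mean number who arrive at $t$, is at most
$\bar\mu\,\E[\tau^{(i)}(t)-\tau^{(i)}(s)]$.
\end{lemma}

\subsection{Solution Concept}

With Poisson populations, the other users as seen by a given user have the law of
the whole population. So, for $\gamma^{(i)}\in(0,1)$, the cost of arriving at $t$ is
\[
C^{(i)}(t)=\gamma^{(i)}\E W^{(i)}(t)+(1-\gamma^{(i)})\E\tau^{(i)}(t)
=\E W^{(i)}(t)+(1-\gamma^{(i)})t=\E\tau^{(i)}(t)-\gamma^{(i)}t .
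\]
Since $\tau^{(i)}(t)\ge t^+$,
\begin{equation}\label{eq:coercive}
C^{(i)}(t)\ge\max\{-\gamma^{(i)}t,\ (1-\gamma^{(i)})t\}.
\end{equation}

\begin{definition}
The profiles form an \emph{equilibrium arrival profile} (EAP) if, for every $i$,
$F^{(i)}$-almost every time minimizes $C^{(i)}$. The minimum is denoted by $c^{(i)}$.
\end{definition}

\begin{lemma}\label{lem:exist}
An EAP exists. In every EAP, each $F^{(i)}$ has a density $f^{(i)}\le\bar\mu$. The
function $C^{(i)}$ is locally absolutely continuous and equals $c^{(i)}$ on the
support of $F^{(i)}$.
\end{lemma}

Lemmas \ref{lem:count} and \ref{lem:exist} are proved in Appendix \ref{app:prelim}.
We always take $f^{(i)}=0$ off the support.

\section{A Burke Theorem for Time-Varying Arrivals}\label{sec:burke}

In this section only, the clocks run on all of $\R$. The rates $f^{(i)}\ge0$ are
arbitrary bounded Borel functions of bounded support, with no equilibrium
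assumption, and the network is empty before the first arrival. Define
\begin{equation}\label{eq:X}
X=\sum_i\int f^{(i)}\,dW^{(i)}
=\sum_i\sum_xf^{(i)}(x)\big[\tau^{(i)}(x+)-\tau^{(i)}(x)\big]-\sum_i\int f^{(i)}(t)\,dt,
\end{equation}
where $x$ runs over the jumps of $\tau^{(i)}$.

\begin{theorem}\label{thm:burke}
In a tree network, for every measurable $\Phi\ge0$,
\[
\E\big[e^{-X}\,\Phi(\Pi_1^*,\dots,\Pi_m^*)\big]=\E\,\Phi(\Pi_1,\dots,\Pi_m).
\]
That is, $\E e^{-X}=1$, and after reweighting by $e^{-X}$ the dual clocks are
independent Poisson processes of rates $\mu_j$.
\end{theorem}

\noindent\textbf{Intuition behind the identity:} Run the network backwards, with
the dual clocks as its clocks. Let a reversed user enter at a rate equal to the
value of $f^{(i)}$ at the time when she would leave. The factor $e^{-X}$ is the
likelihood ratio of this process. The rule looks circular, because the time at
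which she leaves depends on who else enters. The next two lemmas show that on a
tree it is not.

Fix a realization of the clocks, and a finite set $G$ of potential users whose
arrival times are distinct from each other and from the rings. For $S\subseteq G$
and $x\in G$, let $d_S(x)$ be the departure time of $x$ when the set of users is
$S\cup\{x\}$.

\begin{lemma}[\textbf{First discrepancy}]\label{lem:first}
If $S\ne S'$, then $d_S(x)=d_{S'}(x)$ for some $x\in S\triangle S'$.
\end{lemma}

\begin{proof}
Compare the runs with user sets $S$ and $S'$. Let $\delta_j$ be the first time at
which some user joins queue $j$ in one run but does not do so in the other. Put
$\delta_j=\infty$ if there is no such time. Then $\sigma_j=\tau_j(\delta_j)$, with
$\tau_j(\infty)=\infty$, is the same in both runs. Before $\sigma_j$, the same users
leave queue $j$ at the same times in both runs.

Call an arc $j\to k$ \emph{level} if $\delta_k=\sigma_j$. On every other arc draw an
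arrow, pointing to $k$ if $\delta_k<\sigma_j$ and to $j$ if $\delta_k>\sigma_j$. The
head of an arrow has finite $\delta$. At the two ends of a level arc, $\delta$ is
finite at both or at neither. Contracting the level arcs leaves a forest, and
some $\delta_j$ is finite. Following arrows from there, we reach a component
$\mathcal C$ of level arcs, possibly a single queue, on which $\delta$ is finite and
which no arrow leaves.

Let $j$ be the lowest numbered queue of $\mathcal C$. Every arc $h\to j$ carries an
arrow pointing to $j$, so $\delta_j<\sigma_h$. The discrepancy at time $\delta_j$
therefore does not come from another queue. It is the external arrival of some
$x\in S\triangle S'$, say $x\in S$.

In the run $S$, this user leaves $j$ at $\sigma_j$. If she continues to $k$, then
$\delta_k\le\sigma_j$, since she is absent from the other run. Strict inequality
would give an arrow leaving $\mathcal C$. So the arc is level, $k\in\mathcal C$, and she
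joins $k$ at $\delta_k$. Repeating this, she joins each queue $h$ of her route at
$\delta_h$ and leaves it at $\sigma_h$. As $\tau_h(\delta_h)=\sigma_h$ also holds in
the run $S'$, Lemma \ref{lem:comp} gives $d_{S'}(x)=d_S(x)$.
\end{proof}

For a bounded interval $I$, let $\nu=\sum_{n\ge0}\frac1{n!}\,dx_1\cdots dx_n$ be
Lebesgue measure on the finite subsets of $\{1,\dots,K\}\times I$. Write $i(x)$ for
the class of $x$, and $\tau_S^{(i)}$ for the map \eqref{eq:comp} in the run $S$.

\begin{lemma}\label{lem:mass}
For fixed clocks and bounded Borel functions $g^{(i)}\ge0$,
\[
\int\prod_{x\in S}g^{(i(x))}(d_S(x))\,
\exp\Big(-\sum_i\int_Ig^{(i)}\big(\tau_S^{(i)}(t)\big)\,dt\Big)\,\nu(dS)=1 .
\]
\end{lemma}

\begin{proof}
Take $B>\sup g^{(i)}$ for all $i$. Let $G$ be a Poisson process of rate $B$ on
$\{1,\dots,K\}\times I$, with independent marks $U_x$ uniform on $[0,B]$. Put
\[
\chi(S)=\{x\in G:U_x<g^{(i(x))}(d_S(x))\}.
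\]
By Lemma \ref{lem:first}, the map $S\mapsto S\triangle\chi(S)$ is injective on the
subsets of $G$. It is therefore bijective, and exactly one $S$ satisfies
$\chi(S)=S$. (This counting device is familiar from unique sink orientations
\cite{SW}.)

Mecke's formula \cite[Theorem 4.4]{LP} says that
$\E\sum_{S\subseteq G}h(S,G\setminus S)=\int B^{|S|}\,\E h(S,G)\,\nu(dS)$ for $h\ge0$,
where on the right $S$ receives independent marks. Apply it to the indicator of
$\chi(S)=S$. Each $x\in S$ belongs to $\chi(S)$ with probability
$g^{(i(x))}(d_S(x))/B$. The probability that no other point does is the
exponential in the statement. So the integral is the mean number of fixed points
of $\chi$, which is one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:burke}]
We may assume that $\Phi$ is bounded. Let $I=[-R,R]$ contain the supports of the
rates, and let $\mathcal E_R$ be the event that all users depart by time $R$. On this
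event the clocks and the dual clocks coincide outside $I$. We condition on the
rings outside $I$.

\emph{Reversal.} Let $\omega$ consist of the external arrivals in $I$, labelled by
class, and the rings in $I$, labelled by queue. Let $\omega^*$ consist of the
departures from the network, labelled by class, and the dual rings in $I$, labelled
by queue. On $\mathcal E_R$ these are two labellings of the same set of times. Indeed,
an external arrival is a dual ring of its first queue. A ring is either unused, or
an arrival to the next queue, or a departure from the network. The number of points
of each class and of each queue is the same in $\omega$ and $\omega^*$.

Condition \eqref{eq:incr} is symmetric under reversal of time. So if we reverse
time and all routes, and use $\omega^*$ as input, we obtain the same history read
backwards, and its dual is $\omega$. Thus $\omega\mapsto\omega^*$ is a bijection from
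$\mathcal E_R$ onto the reversed inputs in $I$ whose users all finish within $I$. It
keeps the times, and changes the labels in a way that depends only on their order.
Hence it preserves Lebesgue measure.

\emph{The exponent.} The reversed counterpart of $\tau_j$ is
$\rho_j(s)=\max\{p^*:p\in\Pi_j,\ p\le s\}$. That of $\tau^{(i)}$ is
$\rho^{(i)}=\rho_{j_1}\circ\dots\circ\rho_{j_k}$. We have $\tau_j(t)\le s$ if and only
if $t\le\rho_j(s)$, and this equivalence passes to the compositions. Therefore
$\rho^{(i)}(s)\in[t,t')$ exactly when $s\in[\tau^{(i)}(t),\tau^{(i)}(t'))$, which gives
\[
\int f^{(i)}\,d\tau^{(i)}=\int_\R f^{(i)}\big(\rho^{(i)}(s)\big)\,ds .
\]
Let $X_R$ be $X$ with these integrals restricted to $s\in I$.

\emph{Integration.} Let $a_x$ be the arrival time of user $x$, and $n_j$ the number
of rings of queue $j$ in $I$. The density of $\omega$, multiplied by $e^{-X_R}$, equals
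\[
\prod_j\mu_j^{n_j}e^{-2R\mu_j}\cdot
\prod_xf^{(i(x))}(a_x)\,\exp\Big(-\sum_i\int_If^{(i)}\big(\rho^{(i)}(s)\big)\,ds\Big).
\]
Change variables to $\omega^*$. The first factor is the Poisson density of the dual
clocks. The rest is the integrand of Lemma \ref{lem:mass} for the reversed network,
which is again a tree network, because $a_x$ is the time at which the reversed
user finishes. The requirement that reversed users finish within $I$ can be
dropped, since the integrand vanishes otherwise. Integrating out the departures gives
\[
\E\big[e^{-X_R}\Phi(\Pi^*);\mathcal E_R\big]=\E\Phi(\Pi).
\]
Since $-X_R\le\sum_i\int f^{(i)}$, we may let $R\to\infty$ by dominated convergence.
\end{proof}

\section{Short Waits: $\gamma^{(i)}\to1$}\label{sec:short}

We return to the game, with opening time zero. Throughout this section the
network, the $\Lambda^{(i)}$ and numbers $b^{(i)}>0$ are fixed, and
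\begin{equation}\label{eq:scale}
1-\gamma^{(i)}=\frac{\theta_N}{N}\,b^{(i)},\qquad
\theta_N\to\theta\in(0,\infty],\qquad\frac{\theta_N}{N}\to0 .
\end{equation}
For each large $N$ take any EAP, with rates $f_N$ and costs $c_N$. We often omit
the index $N$. Put $\varphi_N(x)=f_N(Nx)$. A \emph{limit profile} is a weak-$*$ limit
point of $(\varphi_N)$ in $L^\infty(0,\infty)^K$. Limit profiles exist, because
$\varphi_N^{(i)}\le\bar\mu$.

\medskip\noindent\textbf{Structural properties of EAP.} The first lemma, proved in
Appendix \ref{app:bounds}, identifies the scales of the problem.

\begin{lemma}\label{lem:bounds}
There are constants $C$ and $H$ such that, for all large $N$, every EAP has
$c^{(i)}\le H\theta_Nb^{(i)}$ and is supported in $[-C\theta_N,HN]$. Moreover, for
$0\le s\le t$,
\[
\E|Q(t)|\le C\theta_N,\qquad\E W^{(i)}(t)\le C\theta_N,\qquad
\int_s^t\lambda_j(f(u))\,du\le\mu_j(t-s)+C\theta_N .
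\]
\end{lemma}

It follows that every limit profile satisfies the constraints of \eqref{P}. Along
the corresponding subsequence, $F_N(Nx)/N$ converges uniformly to its integral.
The next lemma combines the equilibrium condition with Theorem \ref{thm:burke}.

\begin{lemma}[\textbf{Entropy bound}]\label{lem:entropy}
In every EAP, the variable $X$ of \eqref{eq:X} satisfies $\E X\le0$. For every
$\Phi\ge0$ that depends only on the points in $(0,\infty)$,
\[
\E\big[e^{-X}\Phi(\Pi^*)\big]\le e^{C\theta_N}\,\E\Phi(\Pi).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:exist}, $\E\tau^{(i)}$ is locally absolutely continuous, with
derivative $\gamma^{(i)}$ almost everywhere on the support of $F^{(i)}$. Hence
$\E X=-\sum_i(1-\gamma^{(i)})N\Lambda^{(i)}\le0$.

Nobody arrives before $-L$, where $L=C\theta_N$. From that time on, our network is
the always open network conditioned on having no ring in $[-L,0]$. This event has
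probability $\exp(-L\sum_j\mu_j)$, so Theorem \ref{thm:burke} gives the inequality.
\end{proof}

\subsection{Bounded Waits: $\theta<\infty$}

Let $\mathbf 1_r\in\{0,1\}^m$ be the incidence vector of route $r$. Consider a
minimal set of classes whose incidence vectors are linearly dependent, and let
$\sum_iw^{(i)}\mathbf 1_{r^{(i)}}=0$ be the dependence. We call $b$ \emph{generic} if
$\sum_iw^{(i)}b^{(i)}\ne0$ for every such set. This excludes finitely many hyperplanes.

\begin{theorem}\label{thm:main}
Consider a tree network with Poisson populations, under \eqref{eq:scale} with
$\theta<\infty$. The minimizers of \eqref{P} form a non-empty convex set, and they all
have the same loads $\bar\lambda_j(x)$ for almost every $x$. For every sequence of EAPs:
\begin{enumerate}
\item[\textbf{1.}] The loads $\lambda_j(\varphi_N)$ converge to $\bar\lambda_j$ in
$L^1(0,\infty)$, and
\begin{equation}\label{eq:cost}
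c_N^{(i)}\ \longrightarrow\ \essinf_{x\ge0}
\Big\{\theta b^{(i)}x+\sum_{j\in r^{(i)}}\frac1{\mu_j-\bar\lambda_j(x)}\Big\}.
\end{equation}
\item[\textbf{2.}] Every limit profile minimizes \eqref{P}.
\item[\textbf{3.}] If $b$ is generic, the minimizer is unique and $\varphi_N$ converges
to it in $L^1(0,\infty)^K$.
\end{enumerate}
\end{theorem}

The key step is that the total squared oscillation of the rates stays bounded,
although the day has length of order $N$. For a route $r$, let $f^r$ be the sum of the
rates of the classes that follow $r$. For an integer $\ell\ge1$, let
$I_n=[n\ell,(n+1)\ell]$, and let $\bar f^r_n$ be the average of $f^r$ over $I_n$.

\begin{lemma}[\textbf{No oscillation}]\label{lem:osc}
Let $\theta<\infty$. For each $\ell$ there is a constant $C_\ell$ such that, for all
large $N$, every EAP and every route $r$,
\[
\sum_{n\ge1}\int_{I_n}\big(f^r(t)-\bar f^r_n\big)^2\,dt\le C_\ell .
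\]
\end{lemma}

\begin{proof}
Let $r=(j_1,\dots,j_k)$, and denote the $n$-th term by $\Delta_n$. It suffices to sum
over those $n$ in one residue class modulo $4$ for which $n\ell\le HN$. Put $a=n\ell$.
The windows $(a,a+\ell+3)$ are then disjoint. Call a window \emph{good} if the network
is empty at time $a$, nobody arrives during the window, and its rings are exactly
the following:
\begin{itemize}
\item one ring $u$ of $j_1$ in $(a,a+\ell)$;
\item one ring of each of $j_2,\dots,j_{k-1}$, in this order, in $(a+\ell,a+\ell+1)$
(none if $k\le2$);
\item one ring $v$ of $j_k$ in $(a+\ell+1,a+\ell+2)$;
\item one ring of each of the queues $1,\dots,m$, in this order, in
$(a+\ell+2,a+\ell+3)$.
\end{itemize}
Each window is good with probability at least some $\kappa_\ell>0$. Indeed, by
Lemma \ref{lem:bounds}, $|Q(a-1)|\le C$ with probability at least $1/2$. The rates
are bounded. So, with conditional probability bounded below, nobody arrives in
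$(a-1,a]$, these users all leave by time $a$, and the window has the stated form.

Call the points $u,v$ of the good windows \emph{movable}. Let $\mathcal H$ be generated
by the set of good windows and by all points that are not movable. Moving $u$ and
$v$ within their intervals does not change the order of the points, so it does not
change which windows are good. Given $\mathcal H$, the movable points are therefore
independent and uniform on their intervals.

Consider the terms $f^{(i)}(x)[\tau^{(i)}(x+)-\tau^{(i)}(x)]$ of \eqref{eq:X}. The order
of the points determines which of them play the roles of $x$, $\tau^{(i)}(x)$ and
$\tau^{(i)}(x+)$.

The terms in which $x$ is not movable are affine in the movable points. Each movable
point occurs in at most two such terms per class.

If $x$ is movable, then $\tau^{(i)}(x)$ and $\tau^{(i)}(x+)$ lie in the same window as
$x$, because the last $m$ rings of the window carry an extra user through any route.
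A term with $x=v$ does not involve $u$, since $u<v$. A term with $x=u$ involves $v$ only
if its route starts at $j_1$ and ends at $j_k$, that is, only if its route is $r$. The
terms with $x=u$ and route $r$ add up to $f^r(u)(v-u)$ if $k=1$. If $k\ge2$ they add
up to $f^r(u)(v'-v)$, where $v'$ is the last ring of $j_k$ in the window.

Consequently $X=\E[X\mid\mathcal H]+\sum_{n\text{ good}}\xi_n$, where, given $\mathcal H$,
the $\xi_n$ are independent, centered, bounded by a constant depending on $\ell$, and of
the form
\[
\xi_n=\pm\big(f^r(u)-\bar f_n^r\big)\big(v-a-\ell-\tfrac32\big)+g_n(u)+h_n(v).
\]
The first summand is orthogonal to every function of $u$ alone or of $v$ alone. Hence
$\Var(\xi_n\mid\mathcal H)\ge\Delta_n/(12\ell)$. For centered variables with a common
bound, $\log\E e^{-\xi}$ is at least a constant times $\Var\xi$. So
Lemma \ref{lem:entropy} and Jensen's inequality give, for some $\kappa'_\ell>0$,
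\[
e^{C}\ge\E e^{-X}
\ge\E\exp\Big(-\E[X\mid\mathcal H]+\kappa'_\ell\sum_{n\text{ good}}\Delta_n\Big)
\ge\exp\Big(\kappa_\ell\kappa'_\ell\sum_n\Delta_n\Big).\qedhere
\]
\end{proof}

Once the rates are known to be nearly constant on most blocks, the network can be
coupled with a stationary one. This is done in Appendix \ref{app:local}. We use the
convention $1/0=\infty$.

\begin{lemma}[\textbf{Local steady state}]\label{lem:local}
Let $\theta<\infty$. For every sequence of EAPs and every $i$,
\[
\E W^{(i)}(Nx)-\sum_{j\in r^{(i)}}\frac1{\big(\mu_j-\lambda_j(\varphi_N(x))\big)^+}
\longrightarrow0\qquad\text{in Lebesgue measure on }[0,H].
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every subsequence has a further subsequence along which $c_N\to c$, $\varphi_N\to\varphi$
weak-$*$, and the convergence in Lemma \ref{lem:local} holds almost everywhere. For
$y\in\R^K$ put
\[
\Gamma(y,z)=\sum_iy^{(i)}z^{(i)}+\sum_j\log\big(1-\lambda_j(z)/\mu_j\big).
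\]
Let $M(x)$ be the set of maximizers of $\Gamma(c-\theta bx,\cdot)$ over those $z\ge0$
with $\lambda_j(z)<\mu_j$ for all $j$. This set is non-empty, compact and convex. By
strict concavity of the logarithm, all its elements have the same loads
$\bar\lambda_j(x)$. The first-order conditions say that $z\in M(x)$ if and only if, for
every $i$,
\begin{equation}\label{eq:kkt}
\theta b^{(i)}x+\sum_{j\in r^{(i)}}\frac1{\mu_j-\lambda_j(z)}\ge c^{(i)},
\qquad\text{with equality if }z^{(i)}>0 .
\end{equation}

The equilibrium condition is $\theta_Nb^{(i)}x+\E W^{(i)}(Nx)\ge c_N^{(i)}$, with equality
if $\varphi_N^{(i)}(x)>0$. The mean waits are bounded. By Lemma \ref{lem:local}, for
almost every $x\le H$, every accumulation point of $\varphi_N(x)$ therefore has loads
below capacity and satisfies \eqref{eq:kkt}. For $x>H$ we have $\varphi_N(x)=0$ and
$M(x)=\{0\}$. Thus
\begin{equation}\label{eq:dist}
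\operatorname{dist}(\varphi_N(x),M(x))\to0\qquad\text{for almost every }x>0 .
\end{equation}
By bounded convergence, $\lambda_j(\varphi_N)\to\bar\lambda_j$ in $L^1$. Also
$\varphi_N^{(i)}\to0$ almost everywhere on the set where the $i$-th inequality in
\eqref{eq:kkt} is strict for the loads $\bar\lambda$. So $\varphi$ has loads $\bar\lambda$,
and $\varphi^{(i)}$ vanishes on that set. Hence $\varphi(x)\in M(x)$ almost everywhere.

For any feasible $\psi$, the objective of \eqref{P}, multiplied by $\theta$, equals
\begin{equation}\label{eq:lagr}
\sum_ic^{(i)}\Lambda^{(i)}-\int_0^\infty\Gamma(c-\theta bx,\psi(x))\,dx .
\end{equation}
It follows that $\varphi$ is a minimizer, and that the minimizers are exactly the feasible
$\psi$ with $\psi(x)\in M(x)$ almost everywhere. In particular $\bar\lambda$ is determined
by \eqref{P}. Since $\Lambda^{(i)}>0$, \eqref{eq:kkt} identifies $c^{(i)}$ with the right
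side of \eqref{eq:cost}. Neither limit depends on the subsequence, and parts 1 and 2
follow.

Suppose $M(x)$ has two elements. Their difference is a linear dependence among the
routes of classes for which \eqref{eq:kkt} is an equality. Take a minimal dependence
$w$ among these classes. Summing their equalities with weights $w^{(i)}$ gives
$\theta x\sum_iw^{(i)}b^{(i)}=\sum_iw^{(i)}c^{(i)}$. For generic $b$ this happens for only
finitely many $x$. Part 3 now follows from \eqref{eq:dist}.
\end{proof}

\begin{remark}
The limiting cost vector is the unique maximizer of the concave function
\[
\R^K\ni c'\ \longmapsto\ \sum_ic'^{(i)}\Lambda^{(i)}
-\int_0^\infty\max_z\Gamma(c'-\theta bx,z)\,dx .
\]
Indeed, \eqref{eq:lagr} holds with any $c'$ in place of $c$. So this function is at most
$\theta$ times the optimal value, with equality exactly when $\varphi$ satisfies
\eqref{eq:kkt} with $c'$, that is, when $c'=c$.
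\end{remark}

\begin{remark}
For one queue and one class, the limiting cost $c>1/\mu$ solves
$\mu c-1-\log(\mu c)=\theta b\Lambda$. The rate is $\mu-1/(c-\theta bx)$ until this
reaches zero. In the heterogeneous departure and arrival systems (HDS and HAS) of
\cite{BJ}, the two routes are linearly independent, so every $b$ is generic. The limit
is then unique even for equal preferences, where the fluid game can have a continuum
of equilibria.
\end{remark}

\subsection{Growing Waits: $\theta=\infty$}

\begin{theorem}\label{thm:lp}
Consider a tree network with Poisson populations, under \eqref{eq:scale} with
$\theta=\infty$. Every limit profile $\varphi$ of a sequence of EAPs minimizes
$(P_\infty)$. If $c_N/\theta_N\to c$ along the same subsequence, there are prices
$p_j(x)\ge0$ such that, for almost every $x$,
\[
b^{(i)}x+\sum_{j\in r^{(i)}}p_j(x)\ge c^{(i)},\qquad
\text{with equality if }\varphi^{(i)}(x)>0,
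\]
and $p_j(x)=0$ if $\lambda_j(\varphi(x))<\mu_j$.
\end{theorem}

The obstacle is that a queue could grow substantially while a user is on her way to
it. By \eqref{eq:Qdual}, this would typically require its dual clock to run fast for a
long time, and Lemma \ref{lem:entropy} makes that rare. Appendix \ref{app:additive} turns this into the
following estimate.

\begin{lemma}\label{lem:additive}
If $\theta=\infty$, then for every $i$,
\[
\int_0^{HN}\Big(\E W^{(i)}(t)-\sum_{j\in r^{(i)}}\frac{\E Q_j(t)}{\mu_j}\Big)^+dt
=o(N\theta_N).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
Pass to a further subsequence along which $c_N/\theta_N\to c$, and the bounded functions
$\E Q_j(Nx)/(\mu_j\theta_N)$ converge weak-$*$ on $[0,H]$ to $p_j$. Put $p_j=0$ beyond $H$.
The equilibrium condition and Lemma \ref{lem:additive} give
$b^{(i)}x+\sum_{j\in r^{(i)}}p_j(x)\ge c^{(i)}$ almost everywhere on $[0,H]$. For $x>H$
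this holds because $c^{(i)}\le Hb^{(i)}$. Hence every feasible $\psi$ satisfies
\begin{equation}\label{eq:weak}
\sum_ic^{(i)}\Lambda^{(i)}
\le\sum_ib^{(i)}\!\int x\psi^{(i)}+\sum_j\int p_j\,\lambda_j(\psi)
\le\sum_ib^{(i)}\!\int x\psi^{(i)}+\sum_j\mu_j\!\int p_j .
\end{equation}
The total time that users spend in the network is $\int_\R|Q(t)|\,dt$. The total
equilibrium cost is therefore
\[
\sum_ic_N^{(i)}N\Lambda^{(i)}
=\frac{\theta_N}N\sum_ib^{(i)}\!\int_\R tf_N^{(i)}(t)\,dt+\int_\R\E|Q(t)|\,dt .
\]
Restrict the last integral to $[0,HN]$, divide by $N\theta_N$, and pass to the limit.
This shows that $\sum_ic^{(i)}\Lambda^{(i)}$ is at least the right side of \eqref{eq:weak}
for $\psi=\varphi$. So $\varphi$ is optimal. Both inequalities in \eqref{eq:weak} are
equalities for $\psi=\varphi$, which gives the two remaining claims.
\end{proof}

\section{Fixed Preferences: The Fluid Limit}\label{sec:fluid}

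Now let the $\gamma^{(i)}\in(0,1)$ be fixed. Besides the Poisson game we allow the game
of \cite[Section 2.4]{BJ}. There class $i$ has exactly $N\Lambda^{(i)}$ users (rounded
up), each of whom chooses her own distribution of arrival times. The solution concept is
mixed Nash equilibrium, and $F_N^{(i)}$ is the sum of the distributions of the class $i$
users.

We recall the fluid game. Let $a_j^{(i)}$ be the continuous cumulative input of class $i$
to queue $j$, and let $a_j=\sum_ia_j^{(i)}$. The output $o_j$ vanishes before time zero, and
\begin{equation}\label{eq:fluid}
o_j(t)=\min\Big\{\mu_jt,\ \inf_{0\le s\le t}\big[a_j(s)+\mu_j(t-s)\big]\Big\},\qquad t\ge0 .
\end{equation}
The class $i$ output by time $t$ is $a_j^{(i)}(s)$, for any $s$ with $a_j(s)=o_j(t)$. It is
the input of this class to its next queue. A particle that joins queue $j$ at $t$ leaves
it at $t^++(a_j(t)-o_j(t))/\mu_j$. Composing these maps along $r^{(i)}$ gives a departure
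time $\bar\tau^{(i)}(t)$. A \emph{fluid EAP} has class masses $\Lambda^{(i)}$, and each
class is supported on minimizers of $\bar\tau^{(i)}(t)-\gamma^{(i)}t$.

\begin{theorem}\label{thm:fluid}
Consider a tree network with fixed preferences, and any sequence of equilibria of either
stochastic game. The functions $x\mapsto F_N(Nx)/N$ are relatively compact in the uniform
topology. Every limit point is a Lipschitz fluid EAP. If the fluid game has only one
Lipschitz EAP, the whole sequence converges to it.
\end{theorem}

The proof is in Appendix \ref{app:fluid}. It does not need Theorem \ref{thm:burke}:
Lemma \ref{lem:count} prevents atoms from forming in the limit, and the law of large
numbers does the rest.

\begin{remark}
By \cite[Theorems 3.1 and 4.1]{BJ}, the fluid EAP is unique for HDS with $\mu_1>\mu_2$
and for HAS, provided that $\gamma^{(1)}\ne\gamma^{(2)}$. (HDS with $\mu_1\le\mu_2$ reduces
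to the single fluid queue of \cite{JJS}.) So the conjectured limit exists in these cases
and equals the fluid EAP. No uniqueness or symmetry of the mixed equilibria has to be
assumed. Where the fluid equilibria form a continuum, we obtain convergence to that set.
\end{remark}

\section{Conclusion}\label{sec:concl}

On a tree network of exponential queues with large Poisson populations, the arrival game
is described by one convex program as long as waits are short compared with the day. When
waits stay bounded, the limiting loads and costs are unique for all parameters, and the
limiting arrival profile is unique for generic preferences. The reason is an exact
identity for time-varying input, which leaves an equilibrium no room to oscillate.

Three questions remain open. We do not know whether Theorem \ref{thm:main} holds when the
routing graph has undirected cycles, since the proofs of Lemmas \ref{lem:comp} and
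\ref{lem:first} use the tree structure. We have proved Theorems \ref{thm:main} and
\ref{thm:lp} only for Poisson populations. Finally, for fixed preferences, we have not
determined which fluid equilibrium is selected when there are several.

\appendix
\section*{Appendix}

\section{Proofs of Lemmas in Section \ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $j$ be the last queue of $r^{(i)}$. Consider a class $i$ user who arrives after $s$ and
ahead of an extra user placed at $t$. She departs at a ring of $j$ in
$[\tau^{(i)}(s),\tau^{(i)}(t))$. The lower bound holds because $\tau^{(i)}$ is non-decreasing
and maps her arrival time to her departure time. The upper bound holds by
Lemma \ref{lem:comp}, since she stays ahead of the extra user and is not affected by her.

Both endpoints are rings, so the number of such users is at most
$\Pi_j(\tau^{(i)}(s),\tau^{(i)}(t)]$. Given the arrivals, the endpoints are integrable
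stopping times for the clocks. This count therefore has mean
$\mu_j\E[\tau^{(i)}(t)-\tau^{(i)}(s)]$. A user who arrives exactly at $t$ is ahead with
probability $1/2$. The argument does not require the arrivals to be Poisson.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
\emph{Regularity.} If $t$ minimizes $C^{(i)}$ and $s<t$, then
$\E[\tau^{(i)}(t)-\tau^{(i)}(s)]\le t-s$. Lemma \ref{lem:count} with $s\uparrow t$ shows
that $t$ is not an atom, and then that $F^{(i)}(s,t]\le\bar\mu(t-s)$. Since $F^{(i)}$ is
carried by minimizers, the last inequality holds for all $s<t$.

Every dual ring is a ring or an external arrival. So, almost surely, $\tau^{(i)}$ has no
jump in a given Lebesgue null set. Thus $\E\tau^{(i)}$ is locally absolutely continuous.
By continuity, $C^{(i)}=c^{(i)}$ on the whole support.

\emph{Existence.} Fix $N$, put $B=2\bar\mu$, and let $R$ be large. Let $\mathcal K$ be the
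set of rate vectors on $[-R,R]$ with $0\le f^{(i)}\le B$ and $\int f^{(i)}=N\Lambda^{(i)}$.
It is convex, and compact and metrizable in the weak-$*$ topology.

The cost $C_f^{(i)}(t)$ is jointly continuous in $(f,t)$. To see this, let
$(f_n,t_n)\to(f,t)$, and generate all arrival times from common uniform variables through
quantile functions. Almost surely the times converge to limits that are distinct from each
other, from $t$ and from the rings. So the departure time of the extra user is eventually
constant. The bound leading to \eqref{eq:crude}, started at $\sup_nt_n^+$, gives domination.

The correspondence
$f\mapsto\operatorname*{arg\,min}_{g\in\mathcal K}\sum_i\int g^{(i)}C_f^{(i)}$ thus has a closed
graph and non-empty convex values. It has a fixed point $f$ by \cite{Glicksberg}. There are
thresholds $c^{(i)}$ such that, almost everywhere on $[-R,R]$, we have $f^{(i)}=B$ where
$C^{(i)}<c^{(i)}$ and $f^{(i)}=0$ where $C^{(i)}>c^{(i)}$.

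In particular, $c^{(i)}$ is at most the maximum of $C^{(i)}$ on $[0,N\Lambda^{(i)}/B+1]$. By
\eqref{eq:crude} this is bounded independently of $R$. By \eqref{eq:coercive}, for large $R$
we have $C^{(i)}>c^{(i)}$ outside $(-R,R)$. Suppose that $\{C^{(i)}<c^{(i)}\}$ has a component
$(s,t)$. Then $C^{(i)}(s)=C^{(i)}(t)$, and Lemma \ref{lem:count} gives
$B(t-s)\le\bar\mu\gamma^{(i)}(t-s)$, which is false. So $C^{(i)}\ge c^{(i)}$ everywhere, and
$f$ is an EAP.
\end{proof}

\section{Proofs of Lemmas in Section \ref{sec:short}}

\subsection{Proof of Lemma \ref{lem:bounds}}\label{app:bounds}

\emph{Waits are controlled by queue lengths.} For Poisson inputs with bounded rates,
\begin{equation}\label{eq:WQ}
\|W^{(i)}(t)\|_{L^q}\le C\big(1+\big\||Q(t)|\big\|_{L^q}\big),\qquad t\ge0,\quad q=1,2 .
\end{equation}
Indeed, let $t=t_1<\dots<t_{k+1}$ be the times at which the extra user joins her successive
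queues and departs. Let $n_h$ be the number of users ahead of her at $t_h$. Given the history
up to $t_h$, the time $t_{h+1}-t_h$ is a sum of $n_h+1$ exponential variables of rate
$\mu_{j_h}$. Also $n_h$ is at most $|Q(t)|$ plus the number of external arrivals in $(t,t_h]$.
By optional stopping for the compensated arrival process, that number has $L^q$ norm at most
$C(1+\|t_h-t\|_{L^q})$. Induction on $h$ gives \eqref{eq:WQ}.

\emph{A quiet time.} Let $F=\sum_iF^{(i)}$. Let $V(t)$ be the number of services still
required by the users present at time $t$. An arrival raises $V$ by at most $m$. After time
zero, $V$ falls by one at rate at least $\min_j\mu_j$ whenever it is positive. Put
$\alpha=e^m-1$ and $\beta=(1-e^{-1})\min_j\mu_j$. Then $y(t)=\E e^{V(t)}$ satisfies
$y(0)\le e^{\alpha F(0)}$ and $y'\le(\alpha F'-\beta)y+\beta$. Hence
\[
y(t)\le e^{\alpha F(t)-\beta t}+\beta\int_0^te^{\alpha(F(t)-F(s))-\beta(t-s)}\,ds .
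\]
Let $t$ minimize $\alpha F(s)-\beta s/2$ over $0\le s\le2\alpha F(\infty)/\beta$. Then
$t\le CN$ and $\alpha F(t)\le\beta t/2$. Also $\alpha(F(t)-F(s))\le\beta(t-s)/2$ for
$0\le s\le t$. So $\E|Q(t)|\le y(t)\le3$.

By \eqref{eq:WQ}, $c^{(i)}\le C^{(i)}(t)\le C+C\theta_N$. As $\theta_N$ is bounded below,
$c^{(i)}\le H\theta_Nb^{(i)}$ for a suitable $H$. Since $\gamma^{(i)}\ge1/2$ for large $N$,
\eqref{eq:coercive} gives the bound on the supports.

\emph{Queue lengths.} Given $t$, let $s$ be the last point of the support of $F^{(i)}$ in
$(-\infty,t]$. If there is none, no class $i$ user is present at $t$. Otherwise, the class $i$
users present at $t$ depart at distinct rings of their last queue in $(s,\tau^{(i)}(s))$.
Their mean number is at most
\[
\bar\mu\,\E W^{(i)}(s)=\bar\mu\big(c^{(i)}-(1-\gamma^{(i)})s\big)\le C\theta_N .
\]
This bounds $\E|Q(t)|$, and \eqref{eq:WQ} then bounds $\E W^{(i)}(t)$. Finally,
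\begin{equation}\label{eq:lower}
|Q(t)|\ge\big(A_j(s,t]-\Pi_j(s,t]\big)^+ .
\end{equation}
Taking expectations gives the last claim of the lemma.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}

\emph{Loads stay below capacity.} Suppose that $\int_s^{s+\ell_0}\lambda_j(f)>\mu_j\ell_0-1$
for some $s\ge0$. For large $\ell_0$, \eqref{eq:lower} and the central limit theorem then make
$\E|Q(s+\ell_0)|$ at least a constant times $\sqrt{\ell_0}$. For a large enough fixed $\ell_0$,
this contradicts Lemma \ref{lem:bounds}. So, with $\delta=1/\ell_0$,
\begin{equation}\label{eq:sub}
\int_s^t\lambda_j(f(u))\,du\le(\mu_j-\delta)(t-s)+C,\qquad0\le s\le t .
\end{equation}

\emph{Moments.} We show by induction on $j$ that $Q_j(t)$ has an exponential moment that is
bounded uniformly in $N$ and $t\ge0$. Put $U_0=|Q(0)|$, a Poisson variable of bounded mean,
and $U_n=\sum_{h<j}Q_h(n)$ for integers $n\ge1$. Rounding down the start of the current busy
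period of queue $j$ gives
\[
Q_j(t)\le\max_{0\le n\le t}\big(U_n+A_j(n,t]-\Pi_j(n+1,t]\big)^+ .
\]
For small $\zeta>0$, the induction hypothesis, \eqref{eq:sub} and the Cauchy--Schwarz
inequality give
\[
\E\exp\big(\zeta(U_n+A_j(n,t]-\Pi_j(n+1,t])\big)\le Ce^{-\zeta\delta(t-n)/2}.
\]
Summing over $n$ completes the induction. By \eqref{eq:WQ}, $W^{(i)}(t)$ is bounded in $L^2$.

\emph{A stationary comparison.} Fix a large $\ell$ and a block $I_n$ with $n\ge1$. Consider the
stationary network with constant route rates $\bar f_n^r+1/N$. By \eqref{eq:sub}, its loads
$\hat\lambda_j$ are at most $\mu_j-\delta/2$ for large $N$.

By \cite[Section 3.1]{Kelly}, its queue lengths are independent geometric variables with means
$\hat\lambda_j/(\mu_j-\hat\lambda_j)$. Each user in queue $j$ belongs to a route through $j$
with probability proportional to the rate of that route. All route rates are positive and the
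arrivals are Poisson. So, by Little's law, an extra class $i$ user has mean wait
$\sum_{j\in r^{(i)}}1/(\mu_j-\hat\lambda_j)$. Her wait is bounded in $L^2$ by \eqref{eq:WQ}.

\emph{Coupling.} Drive the two networks by the same clocks on $I_n$. Couple their arrivals so
that they agree on $I_n$, route by route, except with probability at most
\[
e_n=\sum_r\int_{I_n}\big|f^r(t)-\bar f_n^r-1/N\big|\,dt .
\]
Put $M=\sqrt\ell$, and cut $[n\ell,n\ell+M]$ into $m$ equal parts. Let $(s,s']$ be the $j$-th
part. In either network, if queue $j$ is never empty during this part, then
$\Pi_j(s,s']\le|Q(s)|+A_j(s,s']$. By the load bounds and the inequalities of Markov and
Chebyshev, this has probability at most $C/M$.

Suppose that none of these exceptions occurs. If queues $1,\dots,j-1$ agree in the two networks
from time $s$ on, the two copies of queue $j$ receive the same input. The longer copy stays at
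least as long as the other. When it empties, both are empty, and they agree afterwards. By
induction, the networks agree on $[n\ell+M,(n+1)\ell]$.

For $t\in[n\ell+M,(n+1)\ell-M]$, the two waits then coincide unless they exceed $M$, which has
probability at most $C/M$. The $L^2$ bounds give
\[
\Big|\E W^{(i)}(t)-\sum_{j\in r^{(i)}}\frac1{\mu_j-\hat\lambda_j}\Big|\le C\sqrt{e_n+1/M}.
\]
Put $t=Nx$ and $n=\lfloor Nx/\ell\rfloor$. By Lemma \ref{lem:osc}, both $e_n$ and
$\hat\lambda_j-\lambda_j(\varphi_N(x))$ tend to zero in measure on $[0,H]$ as $N\to\infty$. The
omitted ends of the blocks take up a fraction $2/M$ of the time. Let $N\to\infty$, and then
$\ell\to\infty$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:additive}}\label{app:additive}

\emph{The largest queue.} Let $\Xi$ be the largest deviation of any of the counts
$A_j(-\infty,t]$ and $\Pi_j(0,t]$ from its mean, over all $j$ and $0\le t\le HN$. Doob's
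inequality gives $\E\Xi^2\le CN$. Also $|Q(0)|\le C(\theta_N+\Xi)$. Go back to the start of the
current busy period of queue $j$, and use the last bound of Lemma \ref{lem:bounds}. This gives
\[
\sup_{0\le t\le HN}Q_j(t)\le\sum_{h<j}\ \sup_{0\le t\le HN}Q_h(t)+C(\theta_N+\Xi).
\]
Nobody arrives after $HN$. So $Q^{\max}=\sup_t|Q(t)|$ is at most $C_1(\theta_N+\Xi)$ for some
constant $C_1$. Put $D=C_1(\theta_N+N/\sqrt{\theta_N})$. Then
\[
D=o(N),\qquad
\E(Q^{\max}-D)^+\le C_1\frac{\sqrt{\theta_N}}N\,\E\Xi^2=o(\theta_N).
\]

\emph{Growth of a queue during a journey.} Fix $j\in r^{(i)}$ and a small $\eta>0$. For
$0\le t\le2HN$ define
\[
Z(t)=\sup_{t\le s\le2HN}\big\{\Pi_j^*(t,s]-(\mu_j+\eta)(s-t)\big\},\qquad
Z'(t)=\sup_{s\ge t}\big\{(\mu_j-\eta)(s-t)-\Pi_j(t,s]\big\}.
\]
Since $\Pi_j$ is Poisson, $\E Z'(t)\le C_\eta$. For large $N$, $0\le t\le HN$ and
$t\le s\le\tau^{(i)}(t)$, we claim that
\begin{equation}\label{eq:growth}
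Q_j(s)-Q_j(t)\le2\eta W^{(i)}(t)+Z'(t)+(Z(t)\wedge D)+(Q^{\max}-D)^+ .
\end{equation}
If $s\le2HN$ and $Z(t)\le D$, this follows from \eqref{eq:Qdual}. In the other cases, either
$Z(t)\wedge D=D$ or $2\eta W^{(i)}(t)\ge2\eta HN\ge D$. The right side is then at least $Q^{\max}$.

\emph{The term $Z\wedge D$.} Suppose for the moment that $\Pi_j^*$ is replaced by a Poisson
process of rate $\mu_j$. Read backwards from time $2HN$, the process $Z$ starts at zero, jumps up
by one at rate $\mu_j$, and falls at speed $\mu_j+\eta$ while positive. Let $\mathcal L$ be its
generator, let $\kappa=\min\{1,\eta/(2\mu_j)\}$, and put
\[
g(z)=\exp\Big(\frac\kappa D\int_0^z(u\wedge D)\,du\Big).
\]
Using $e^y-1\le(1+\kappa)y$ for $0\le y\le\kappa$, we obtain
\[
\frac{\mathcal Lg(z)}{g(z)}
\le\frac\kappa D\Big[\mu_j(1+\kappa)\big((z\wedge D)+1\big)-(\mu_j+\eta)(z\wedge D)\Big]
\le\frac\kappa D\Big[2\mu_j-\frac\eta2(z\wedge D)\Big].
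\]
The process $g(Z)\exp(-\int\mathcal Lg(Z)/g(Z))$ is a non-negative local martingale started at
one, and $g\ge1$. Hence, for a Poisson clock, the variable
\[
\Psi=\frac{\kappa\eta}{2D}\int_0^{2HN}(Z(t)\wedge D)\,dt
\]
satisfies $\E e^\Psi\le e^{CN/D}$.

Return to the true dual clock. Jensen's inequality and Lemma \ref{lem:entropy} give
\[
\E\Psi\le\E X+\log\E e^{\Psi-X}\le C\theta_N+CN/D .
\]
Therefore $\E\int_0^{2HN}(Z(t)\wedge D)\,dt\le C_\eta(D\theta_N+N)=o(N\theta_N)$.

\emph{Conclusion.} By Lemma \ref{lem:comp}, the number of users whom the extra user finds at
queue $j$ is at most $\sup\{Q_j(s):t\le s\le\tau^{(i)}(t)\}$. Her mean stay there is one plus the
mean of that number, divided by $\mu_j$. Apply \eqref{eq:growth}, sum over the route, and
integrate over $t$. As $\E W^{(i)}(t)\le C\theta_N$, the integral in the lemma is at most
$C\eta N\theta_N+o(N\theta_N)$, with $C$ independent of $\eta$. Let $\eta\downarrow0$.\hfill$\square$

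\section{Proof of Theorem \ref{thm:fluid}}\label{app:fluid}

\emph{Compactness.} By \eqref{eq:crude}, arriving at time zero costs at most $CN$. By
\eqref{eq:coercive}, all optimal times lie in $[-CN,CN]$.

Let $t$ be optimal for some class $i$ user, and let $s<t$. Lemma \ref{lem:count}, applied to the
other users, shows that the mean number of other class $i$ arrivals in $(s,t]$ is at most
$2\bar\mu(t-s)$. The measure $F_N^{(i)}$ is carried by such times $t$. Hence
\[
F_N^{(i)}(s,t]\le2\bar\mu(t-s)+1\qquad\text{for all }s<t .
\]
So the scaled profiles are relatively compact, and their limit points are Lipschitz with masses
$\Lambda^{(i)}$. Pass to a subsequence with limit $\bar F$.

\emph{Convergence of costs.} Choose one class $i$ user for each $N$, and consider the network
formed by the others. Divide time and counts by $N$. Each arrival count has variance $O(N)$
before scaling. By Chebyshev's inequality and monotonicity, the scaled arrivals converge to
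$\bar F$, and the scaled clocks to $t\mapsto\mu_jt$, locally uniformly in probability.

We pass through the queues in increasing order. Suppose that the scaled inputs to queue $j$
converge in this sense to the continuous fluid inputs. Three facts then apply.
\begin{itemize}
\item The total output obeys \eqref{eq:fluid} exactly, with $\mu_jt$ replaced by $\Pi_j(0,t]$ and
$\mu_j(t-s)$ by $\Pi_j(s,t]$. So the scaled output and queue length converge.
\item The output of a class is the number of its users among the first $n$ arrivals, where $n$
is the total output. This number is a $1$-Lipschitz function of $n$. It equals the class input by
time $s$ when $n$ is the total input by time $s$. So the scaled class outputs converge to the
fluid ones, which are continuous.
\item An extra user who finds $n$ users ahead of her at time $t$ leaves at the $(n+1)$-st ring
after $t^+$. So the scaled $\tau_j$ converges to its continuous fluid counterpart.
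\end{itemize}
By Lemma \ref{lem:comp}, $\tau^{(i)}(Nx_N)/N\to\bar\tau^{(i)}(x)$ in probability whenever
$x_N\to x$. By \eqref{eq:crude} the means converge too. Thus the chosen user's cost at $Nx_N$,
divided by $N$, tends to $\bar\tau^{(i)}(x)-\gamma^{(i)}x$.

\emph{Equilibrium.} Let $x$ be in the support of $\bar F^{(i)}$. There are $x_N\to x$ such that
$Nx_N$ is optimal for some class $i$ user. Choose these users in the previous step, and compare
$Nx_N$ with $Ny$ for an arbitrary $y$. In the limit,
$\bar\tau^{(i)}(x)-\gamma^{(i)}x\le\bar\tau^{(i)}(y)-\gamma^{(i)}y$. So $\bar F$ is a fluid EAP.
The last assertion of the theorem follows from relative compactness.\hfill$\square$

\end{document}
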